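# A Short Proof of Asymptotic Normality for L-Optimal Poisson Subsampling in Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Yao, Zou and Wang proposed a two-step Poisson subsampling algorithm for softmax regression and showed that its L-optimal version with infinite threshold is asymptotically normal. We give a short, self-contained proof of this theorem. The key observation is that a change of parameter multiplies the length of each score by a controlled factor. The inverse-probability weighted scores therefore have nearly equal lengths, and one inequality gives both the moment conditions and the asymptotic variance. The proof needs less than the original statement assumes: independent and identically distributed observations from the model, nonzero covariates with one finite exponential moment, a positive-definite limiting information matrix, and pilot, second-stage and full sample sizes with $n_0\to\infty$, $n_0=o(n)$ and $n=o(N)$. We also derive the optimal probabilities and the normal approximation for general probabilities. The standardized form of the latter needs a nondegeneracy condition, as an example shows.

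**Keywords** Central Limit Theorem; Multinomial Logistic Regression; Optimal Subsampling

## 1 Introduction

When a dataset is too large for repeated likelihood evaluations, a model can be fitted to a weighted subsample. Poisson subsampling is convenient for this purpose because it makes a separate decision for each observation. The best inclusion probabilities depend on the full data estimator, so in practice they are estimated from a pilot sample. The theory must then show that this substitution is harmless. This paper gives a short argument for softmax regression.

Let $\mathcal D_N=\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathbb R^d$ and $y_i\in\{c_0,\dots,c_K\}$, where $d$ and $K$ are fixed. The model is

$$
P(y_i=c_k\mid x_i)=p_k(x_i,\beta)=\frac{\exp(x_i^{\mathrm T}\beta_k)}{\sum_{l=0}^K\exp(x_i^{\mathrm T}\beta_l)},\qquad k=0,\dots,K, \tag{1}
$$

with $\beta_0=0$ and $\beta=(\beta_1^{\mathrm T},\dots,\beta_K^{\mathrm T})^{\mathrm T}$. Put $\delta_{i,k}=I(y_i=c_k)$ and $\ell_i(\beta)=\sum_{k=0}^K\delta_{i,k}\log p_k(x_i,\beta)$. The function $\ell_i$ is concave. Its gradient, its negative Hessian and the length of its gradient are

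$$
g_i(\beta)=s_i(\beta)\otimes x_i,\qquad A_i(\beta)=\phi_i(\beta)\otimes x_ix_i^{\mathrm T},\qquad t_i(\beta)=\|s_i(\beta)\|\,\|x_i\|.
$$

Here $s_i$ has entries $\delta_{i,k}-p_k$ and $\phi_i$ has entries $p_kI(k=l)-p_kp_l$, for $1\le k,l\le K$. We use Euclidean and operator norms, and write full data averages as

$$
\langle f\rangle=\frac1N\sum_{i=1}^Nf_i .
$$

The full data estimator $\widehat\beta_{\rm full}$ maximizes $\langle\ell(\beta)\rangle$. All likelihoods are maximized over $\mathbb R^{Kd}$, in agreement with the Newton iterations and score equations of [1]. When the argument is omitted, $g_i$, $A_i$ and $t_i$ are evaluated at $\widehat\beta_{\rm full}$. In particular, $\langle g\rangle=0$.

Two-step optimal subsampling was developed for logistic regression in [2] and extended to softmax regression in [3]. Combining the two estimators through their Hessians appears in [4]. The Poisson algorithm studied here is due to Yao, Zou and Wang [1], and other multinomial models are treated in [5]. General Poisson subsampling theory is available for quasi-likelihood estimators [6] and M-estimators [7], and pilots of non-negligible size are covered in [8]. The normal limits in [6–8] assume that all inclusion probabilities are at least of order $n/N$. L-optimal softmax probabilities need not satisfy this condition, because residuals can be arbitrarily small.

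Our subject is the main result of [1], its Theorem 4.3, which allows such small probabilities. The proof there uses four lemmas. It bounds the largest covariate, estimates inverse moments of the probabilities through order statistics, and repeats the consistency, Taylor expansion and central limit arguments for the second stage. It then compares two variance matrices by dividing the observations into four classes according to their ranks.

We work instead with the length $t_i/(N\pi_i)$ of a weighted score, where $n\pi_i$ is the inclusion probability. If $\pi_i\propto t_i$, this length is the same for every $i$. Inequality (A.6) below shows that it stays nearly constant under the estimated probabilities. The theorem then follows from two applications of one general result, Theorem 2.1, which we also prove in full. The argument needs no sample maxima, ranks, lower bounds on residuals or compact parameter space. It also accounts explicitly for the estimated normalizing constant and the combination step.

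The supporting tools are classical. Obtaining consistency and linearization together from concavity is the approach expounded by Hjort and Pollard [9], and the normal approximation uses Lindeberg's replacement method [10]. Our exponential comparison of scores is analogous to Bach's comparison of logistic Hessians [11].

Section 2 treats general probabilities, and Section 3 treats the optimal ones. Section 4 states the main theorem, and Section 5 summarizes. All proofs are in the supplement that follows the references.

## 2 General Poisson Subsampling Algorithm

Let $\mathcal F_N$ be a $\sigma$-field containing the full data and possibly an earlier subsample. Let $\pi_i\in(0,1/n]$ be $\mathcal F_N$-measurable. We do not require $\sum_i\pi_i=1$.

**Algorithm 1** General Poisson subsampling

- **Sampling:** Given $\mathcal F_N$, draw independent $\nu_i\sim\mathrm{Bernoulli}(n\pi_i)$ and set $w_i=\nu_i/(n\pi_i)$.
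- **Estimation:** Return the maximizer $\widehat\beta_{\rm sub}$ of $\langle w\,\ell(\beta)\rangle$.

**Assumption 1** The estimator $\widehat\beta_{\rm full}$ exists with probability tending to one, and $M_N=\langle A\rangle$ converges in probability to a positive-definite matrix $M$.

**Assumption 2** $\langle\|x\|^3\rangle=O_P(1)$.

**Assumption 3** For some $\gamma\in(0,1]$,

$$
\Big\langle\frac{t^2+\|A\|^2}{N\pi}\Big\rangle=O_P(1),\qquad
\Big\langle\frac{t^{2+\gamma}}{(N\pi)^{1+\gamma}}\Big\rangle=O_P(1).
$$

Assumptions 1 and 2 are Assumptions 2 and 3 of [1]. Assumption 3 follows from Assumption 4 of [1], since $t_i\le2\|x_i\|$ and $\|A_i\|\le\|x_i\|^2$. An exponent $\gamma>1$ can be lowered to $1$ by applying $r^2\le r+r^{1+\gamma}$ to $r=t_i/(N\pi_i)$.

Let $Z\sim\mathbb N(0,I)$ be independent of everything else. A *test function* is a bounded function with bounded continuous derivatives up to order three. We say that $T_N\to\mathbb N(0,I)$ *given* $\mathcal F_N$ if $E\{f(T_N)\mid\mathcal F_N\}\to Ef(Z)$ in probability for every test function $f$. This is the usual convergence of conditional distributions in probability.

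**Theorem 2.1** *Suppose that Assumptions 1–3 hold and $n,N\to\infty$. Then $\widehat\beta_{\rm sub}$ exists and is unique with probability tending to one, and*

$$
\widehat\beta_{\rm sub}-\widehat\beta_{\rm full}=O_P(n^{-1/2}),\qquad \langle wA(\widehat\beta_{\rm sub})\rangle=M+o_P(1). \tag{2}
$$

*Define*

$$
V_G=M_N^{-1}V_{PG}M_N^{-1},\qquad V_{PG}=\Big\langle\frac{1-n\pi}{N\pi}\,gg^{\mathrm T}\Big\rangle .
$$

*For every test function $f$ and all $\mathcal F_N$-measurable square matrices $B=O_P(1)$,*

$$
E\big[f\{\sqrt n\,B(\widehat\beta_{\rm sub}-\widehat\beta_{\rm full})\}-f(BV_G^{1/2}Z)\bigm|\mathcal F_N\big]=o_P(1). \tag{3}
$$

*In particular, if $\|V_{PG}^{-1}\|=O_P(1)$, then*

$$
\sqrt n\,V_G^{-1/2}(\widehat\beta_{\rm sub}-\widehat\beta_{\rm full})\to\mathbb N(0,I)\quad\text{given }\mathcal F_N. \tag{4}
$$

**Remark 2.2** Theorem 2.1 of [1] states (4) with no condition on $V_{PG}^{-1}$, but some further condition is necessary. Take $K=d=1$, $x_i=1$, independent fair binary responses, $\pi_i=1/N$ and $n=N-1$. All assumptions of that theorem hold. With probability $(1-1/N)^N\to e^{-1}$, every observation is selected and $\widehat\beta_{\rm sub}=\widehat\beta_{\rm full}$, so (4) fails. For the main theorem we prove the required nondegeneracy, so no hypothesis is added there.

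## 3 Optimal Subsampling Probabilities

The A-optimality criterion is $\operatorname{tr}(V_G)$, and the L-optimality criterion is $\operatorname{tr}(V_{PG})$. Put $u_i=\|M_N^{-1}g_i\|$ for the former and $u_i=t_i$ for the latter. The next result is Theorem 3.1 of [1]. Versions for other models appear in [6, 7].

**Theorem 3.1** *Let $n<N$ and let all $u_i$ be positive. There is an $H>0$ with $\sum_i(u_i\wedge H)=nH$. Subject to $0<\pi_i\le1/n$ and $\sum_i\pi_i=1$, the chosen criterion is minimized by*

$$
\pi_i^{\rm opt}=\frac{u_i\wedge H}{\sum_{j=1}^N(u_j\wedge H)}. \tag{5}
$$

*In terms of the order statistics, with $u_{(N+1)}=\infty$, such an $H$ is characterized by*

$$
H=\frac{\sum_{i=1}^{N-\kappa}u_{(i)}}{n-\kappa},\qquad u_{(N-\kappa)}<H\le u_{(N-\kappa+1)} \tag{6}
$$

*for some integer $0\le\kappa<n$.*

The two inequalities in (6) are condition (10) of [1] after rearrangement.

## 4 Approximately Optimal Poisson Subsampling Algorithm

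We now state Algorithm 2 of [1] under L-optimality with $H=+\infty$, which is the setting of its Theorem 4.3. Let $m_k$ be the number of responses equal to $c_k$.

**Algorithm 2** Two-step Poisson subsampling

- **First stage:** Run Algorithm 1 with $n_0$ in place of $n$ and with $\pi_i^0=1/\{(K+1)m_k\}$ when $y_i=c_k$. Denote the weights by $w_i^0$, the estimator by $\widehat\beta^0$ and the realized sample size by $n_0^*$.

- **Second stage:** Run Algorithm 1 with
$$
n\pi_i^1=\frac{n\,t_i(\widehat\beta^0)}{N\widehat\tau}\wedge1,\qquad
\widehat\tau=\frac{n_0}{n_0^*-Kd}\,\langle w^0t(\widehat\beta^0)\rangle . \tag{7}
$$
Denote the weights by $w_i^1$ and the estimator by $\widehat\beta^1$.

- **Combining:** With $J_j=\langle w^jA(\widehat\beta^j)\rangle$ for $j=0,1$, return
$$
\widehat\beta^{\rm ada}=(n_0J_0+nJ_1)^{-1}(n_0J_0\widehat\beta^0+nJ_1\widehat\beta^1). \tag{8}
$$

In the notation of [1], $N\widehat\tau$ is the denominator of its equation (11), $n_0J_0=n_0^*\widehat{\mathbf M}_N^0$ and $nJ_1=n^*\widehat{\mathbf M}_N^1$.

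**Assumption 4** The observations are independent and identically distributed and follow (1) with $\beta=\beta_{\rm true}$. Moreover, $x_1\ne0$ almost surely, and $Ee^{a\|x_1\|}<\infty$ for some $a>0$.

**Theorem 4.1** *Suppose that Assumptions 1 and 4 hold, $n_0\to\infty$, $n_0=o(n)$ and $n=o(N)$. Then, given $\mathcal D_N$ and $\widehat\beta^0$,*

$$
\sqrt n\,V^{-1/2}(\widehat\beta^{\rm ada}-\widehat\beta_{\rm full})\to\mathbb N(0,I), \tag{9}
$$

*where*

$$
V=M_N^{-1}V_PM_N^{-1},\qquad V_P=\langle t\rangle\Big\langle(1-n\pi^{\rm optL})\frac{gg^{\mathrm T}}{t}\Big\rangle .
$$

*Here $\pi_i^{\rm optL}$ may be either the L-optimal probability (5) or its version $t_i/\sum_jt_j$ with $H=+\infty$.*

**Remark 4.2** Theorem 4.1 contains Theorem 4.3 of [1], which has the same model, estimator and matrix $V$. That theorem assumes our Assumption 1, a compact parameter space, a sub-Gaussian bound on $\|x_1\|$, $E\|x_1\|^{-2}<\infty$, $n_0=o(n^{1/2})$ and $n=o(N/\ln N)$.

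**Remark 4.3** The proof uses the law of the responses only to show that $\min_km_k\ge n_0$ with probability tending to one and that $\|V_P^{-1}\|=O_P(1)$. It applies unchanged to arbitrary responses with these two properties, if the other hypotheses are kept.

## 5 Summary

Under Assumptions 1 and 4, with $n_0\to\infty$, $n_0=o(n)$ and $n=o(N)$, the limit theorem for the two-step L-optimal estimator follows from two applications of Theorem 2.1. Small inclusion probabilities cause no difficulty, because the observations that receive them have correspondingly small scores and Hessians. Inequality (A.6) makes this precise, and it absorbs the pilot error, the estimated normalization and the truncation at one.

## References

[1] Y. Yao, J. Zou and H. Wang. Optimal Poisson subsampling for softmax regression. *Journal of Systems Science and Complexity*, 2023.

[2] H. Wang, R. Zhu and P. Ma. Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association*, 113(522):829–844, 2018.

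[3] Y. Yao and H. Wang. Optimal subsampling for softmax regression. *Statistical Papers*, 60(2):585–599, 2019.

[4] H. Wang. More efficient estimation for logistic regression with optimal subsamples. *Journal of Machine Learning Research*, 20(132):1–59, 2019.

[5] Z. Ye, J. Yu and M. Ai. Optimal subsampling for multinomial logistic models with big data. *Statistica Sinica*, 35:1689–1711, 2025.

[6] J. Yu, H. Wang, M. Ai and H. Zhang. Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. arXiv:2005.10435, 2020.

[7] J. Wang, J. Zou and H. Wang. Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588, 2022.

[8] L. Wang and N. M. Xi. Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341, 2026.

[9] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.

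[10] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

[11] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

# Supplementary Material

## A.1 Proofs for the Poisson Subsampling Algorithms

The symbols $O_P$ and $o_P$ refer to the joint law of the data and the sampling. If an estimator or a sampling rule is undefined on an event of vanishing probability, we use zero or uniform sampling there.

Test functions are bounded and Lipschitz, so adding an $o_P(1)$ term to $T_N$ changes $E\{f(T_N)\mid\mathcal F_N\}$ by $o_P(1)$. Convergence given $\mathcal F_N$ implies convergence given any smaller $\sigma$-field, by bounded convergence and the tower property.

We have $\|s_i(\beta)\|\le2$ and $\operatorname{tr}\phi_i(\beta)\le1$. The gradient of $\log p_k(x_i,\beta)$ is the score that the response $c_k$ would produce, so its norm is at most $2\|x_i\|$. Also, $\phi_i$ is a polynomial in the $p_k$. Hence, with $C$ depending only on $K$,

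$$
\begin{aligned}
t_i(\beta)&\le2\|x_i\|, &\qquad \|g_i(\beta)-g_i(\beta')\|&\le\|x_i\|^2\|\beta-\beta'\|,\\
\|A_i(\beta)\|&\le\|x_i\|^2, & \|A_i(\beta)-A_i(\beta')\|&\le C\|x_i\|^3\|\beta-\beta'\|.
\end{aligned} \tag{A.1}
$$

For $\mathcal F_N$-measurable scalars $z_i$, the weights of Algorithm 1 satisfy

$$
E(\langle wz\rangle\mid\mathcal F_N)=\langle z\rangle,\qquad
\operatorname{Var}(\langle wz\rangle\mid\mathcal F_N)=\frac1n\Big\langle\frac{1-n\pi}{N\pi}\,z^2\Big\rangle . \tag{A.2}
$$

Finally, we recall Lindeberg's inequality. Let $\xi_i$ be independent centered vectors in $\mathbb R^{Kd}$, and let $G$ be centered Gaussian with the covariance of $\sum_i\xi_i$. For a test function $f$ and $0<\gamma\le1$,

$$
\Big|Ef\Big(\sum_i\xi_i\Big)-Ef(G)\Big|\le C_f\sum_iE\|\xi_i\|^{2+\gamma}. \tag{A.3}
$$

To obtain it, replace the $\xi_i$ one at a time by independent centered Gaussian vectors $G_i$ with the same covariances. The Taylor terms of order at most two cancel in expectation. The remainder for an increment $v$ is at most a constant times $\|v\|^2\wedge\|v\|^3\le\|v\|^{2+\gamma}$, and $E\|G_i\|^{2+\gamma}$ is at most a constant times $(E\|\xi_i\|^2)^{1+\gamma/2}\le E\|\xi_i\|^{2+\gamma}$.

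### Proof of Theorem 2.1

**Lemma A.1.1** *Let $w_i\ge0$ be random weights and $b$ a random vector. Put $S=\langle wg(b)\rangle$ and $J(\beta)=\langle wA(\beta)\rangle$. Suppose that $\langle w\|x\|^3\rangle=O_P(1)$, $S=o_P(1)$ and $J(b)=\Sigma+o_P(1)$ for a fixed positive-definite $\Sigma$. Then, with probability tending to one, $\langle w\ell(\beta)\rangle$ has a unique maximizer $\widetilde\beta$, and*

$$
\widetilde\beta-b=\{\Sigma^{-1}+o_P(1)\}S,\qquad J(\widetilde\beta)=\Sigma+o_P(1).
$$

*Proof* Let $\rho=\|S\|^{1/2}+1/N=o_P(1)$. By (A.1), $J(b+h)=\Sigma+o_P(1)$ uniformly in $\|h\|\le\rho$. The gradient of the objective at $b+h$ is

$$
S-\bar J(h)h,\qquad \bar J(h)=\int_0^1J(b+vh)\,dv=\Sigma+o_P(1),
$$

again uniformly. On the sphere $\|h\|=\rho$, its inner product with $h$ is at most $\rho^3-\{\lambda_{\min}(\Sigma)-o_P(1)\}\rho^2$. This is negative with probability tending to one.

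The maximum over the ball is then attained at an interior point, where $S=\bar J(h)h$. The objective is concave, and strictly so on the ball, so this point is the unique global maximizer. Both expansions follow. ∎

*Proof* (**Theorem 2.1**) Put $S=\langle wg\rangle$ and recall that $\langle g\rangle=0$. Apply (A.2) entrywise, with the conditional Markov and Chebyshev inequalities. Assumptions 2 and 3 give

$$
\langle w\|x\|^3\rangle=O_P(1),\qquad S=O_P(n^{-1/2}),\qquad\langle wA\rangle=M_N+O_P(n^{-1/2}).
$$

By Assumption 1, Lemma A.1.1 applies with $b=\widehat\beta_{\rm full}$. It gives existence, uniqueness, (2) and

$$
\sqrt n(\widehat\beta_{\rm sub}-\widehat\beta_{\rm full})=M_N^{-1}\sum_i\xi_i+o_P(1),\qquad\xi_i=\frac{\sqrt n}{N}(w_i-1)g_i .
$$

Given $\mathcal F_N$, the $\xi_i$ are independent and centered, and their sum has covariance $V_{PG}$. Both $|w_i-1|$ and its conditional second moment are at most $1/(n\pi_i)$. Therefore

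$$
\sum_iE(\|\xi_i\|^{2+\gamma}\mid\mathcal F_N)\le n^{-\gamma/2}\Big\langle\frac{t^{2+\gamma}}{(N\pi)^{1+\gamma}}\Big\rangle=o_P(1).
$$

Applying (A.3) conditionally to the vectors $BM_N^{-1}\xi_i$ proves (3). Taking $B=V_G^{-1/2}$ proves (4). ∎

### Proof of Theorem 3.1

*Proof* (**Theorem 3.1**) Write $q_i=n\pi_i$. The criterion equals $nN^{-2}\sum_iu_i^2(1/q_i-1)$, so we must minimize $\sum_iu_i^2/q_i$ subject to $0<q_i\le1$ and $\sum_iq_i=n$.

The continuous function $H\mapsto\sum_i\min(u_i/H,1)$ decreases from $N$ to $0$, so it equals $n$ at some $H$. For this $H$, the number $q_i^*=\min(u_i/H,1)$ minimizes $u_i^2/q+H^2q$ over $0<q\le1$. Summing over $i$ and cancelling $H^2n$ shows that $q^*$ is optimal, which is (5).

Let $\kappa=\#\{i:u_i\ge H\}$. The equation for $H$ reads $(n-\kappa)H=\sum_{i\le N-\kappa}u_{(i)}$. It forces $\kappa<n$, because $n<N$ and all $u_i>0$, so it is equivalent to (6). ∎

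### Proof of Theorem 4.1

The first lemma contains the two properties of softmax regression on which the proof rests.

**Lemma A.1.2** *For all $\beta$ and $\beta'$,*

$$
t_i(\beta)\le e^{2\|x_i\|\|\beta-\beta'\|}\,t_i(\beta'),\qquad\|A_i(\beta)\|\le\sqrt K\,\|x_i\|\,t_i(\beta). \tag{A.4}
$$

*Proof* Since $\|\nabla\log p_k\|\le2\|x_i\|$, we have $p_k(x_i,\beta)\le e^{2\|x_i\|\|\beta-\beta'\|}p_k(x_i,\beta')$ for $0\le k\le K$. Each $|\delta_{i,k}-p_k|$ is either $p_k$ or the sum of the other $K$ probabilities, so it obeys the same bound. This proves the first inequality. The second follows from

$$
\|\phi_i\|\le\sum_{k=1}^Kp_k(1-p_k)\le\sum_{k=1}^K|\delta_{i,k}-p_k|\le\sqrt K\,\|s_i\|. \qquad ∎
$$

The second lemma is needed only to show that $V_P$ is nondegenerate. Let $Q(v)=vv^{\mathrm T}/\|v\|$, with $Q(0)=0$, and put

$$
\Gamma_N=\langle Q(g)\rangle,\qquad\tau=\langle t\rangle=\operatorname{tr}\Gamma_N .
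$$

**Lemma A.1.3** *Under Assumptions 1 and 4, $\Gamma_N$ converges in probability to a positive-definite matrix.*

*Proof* Under (1), $g_1(\beta_{\rm true})$ has mean zero and covariance $\Sigma=EA_1(\beta_{\rm true})$. Every $\phi_i(\beta)$ is positive definite, so the kernel of $A_i(\beta)$ does not depend on $\beta$. Thus $v^{\mathrm T}\Sigma v=0$ implies $v^{\mathrm T}M_Nv=0$ almost surely, and Assumption 1 gives $v=0$. Hence $\Sigma$ is positive definite. The law of large numbers and Lemma A.1.1, with $w_i=1$ and $b=\beta_{\rm true}$, give $\widehat\beta_{\rm full}=\beta_{\rm true}+o_P(1)$.

The map $Q$ is Lipschitz, since it is positively homogeneous of degree one and smooth away from zero. By (A.1) and the law of large numbers, $\Gamma_N\to\Gamma=EQ\{g_1(\beta_{\rm true})\}$ in probability. If $v^{\mathrm T}\Gamma v=0$, then $v^{\mathrm T}g_1(\beta_{\rm true})=0$ almost surely, so $v^{\mathrm T}\Sigma v=0$ and $v=0$. ∎

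*Proof* (**Theorem 4.1**) Put $\eta=a/3$. Assumption 4 gives

$$
\langle\|x\|^je^{2\eta\|x\|}\rangle=O_P(1)\qquad\text{for every fixed }j\ge0. \tag{A.5}
$$

In particular, Assumption 2 holds and $\tau=O_P(1)$.

*First stage.* Each $m_k/N$ has a positive limit. With probability tending to one, therefore, $\min_km_k\ge n_0$, so that $n_0\pi_i^0\le1$ and $\sum_i\pi_i^0=1$. Since $1/(N\pi_i^0)\le K+1$, Assumption 3 follows from (A.1) and (A.5). By (2),

$$
\varepsilon:=\|\widehat\beta^0-\widehat\beta_{\rm full}\|=O_P(n_0^{-1/2}),\qquad J_0=M+o_P(1).
$$

Chebyshev's inequality gives $n_0^*/n_0=1+o_P(1)$. By (A.1) and (A.2),

$$
|\langle w^0t(\widehat\beta^0)\rangle-\tau|\le\varepsilon\langle w^0\|x\|^2\rangle+|\langle w^0t\rangle-\langle t\rangle|=o_P(1).
$$

Hence $\widehat\tau=\tau+o_P(1)$, and $\widehat\tau>0$ with probability tending to one.

*Second stage.* Let $\mathcal F_N$ be generated by the data and the first-stage indicators. By (7), the length of the $i$th weighted score is

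$$
r_i:=\frac{t_i}{N\pi_i^1}=\max\Big\{\widehat\tau\,\frac{t_i}{t_i(\widehat\beta^0)},\ \frac nN\,t_i\Big\}.
$$

By (A.4), the ratio $t_i/t_i(\widehat\beta^0)$ lies between $e^{-2\varepsilon\|x_i\|}$ and $e^{2\varepsilon\|x_i\|}$. With probability tending to one, $2\varepsilon\le\eta$, and then for all $i$ simultaneously

$$
|r_i-\tau|\le|\widehat\tau-\tau|+\widehat\tau\,(e^{2\varepsilon\|x_i\|}-1)+\frac{2n}{N}\|x_i\|\le\Delta\,e^{\eta\|x_i\|}, \tag{A.6}
$$

where $\Delta=|\widehat\tau-\tau|+2(\widehat\tau\varepsilon+n/N)/\eta=o_P(1)$. The last step uses $z\le e^{\eta z}/\eta$ and the convexity bound $e^{2\varepsilon z}-1\le(2\varepsilon/\eta)(e^{\eta z}-1)$ for $z\ge0$.

In particular, $r_i\le(\tau+\Delta)e^{\eta\|x_i\|}$. Together with (A.4), (A.5) and $t_i\le2\|x_i\|$, this verifies Assumption 3 with $\gamma=1$:

$$
\Big\langle\frac{t^2+\|A\|^2}{N\pi^1}\Big\rangle\le\langle(1+K\|x\|^2)\,t\,r\rangle=O_P(1),\qquad
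\Big\langle\frac{t^3}{(N\pi^1)^2}\Big\rangle=\langle t\,r^2\rangle=O_P(1).
$$

Inequality (A.6) also identifies the variance. For the second stage, $V_{PG}=\langle rQ(g)\rangle-(n/N)\langle gg^{\mathrm T}\rangle$, so

$$
\|V_{PG}-\tau\Gamma_N\|\le\Delta\langle t\,e^{\eta\|x\|}\rangle+\frac nN\langle t^2\rangle=o_P(1).
$$

Similarly, $\|V_P-\tau\Gamma_N\|\le\tau\langle n\pi^{\rm optL}t\rangle$. When $H=+\infty$, this bound equals $(n/N)\langle t^2\rangle$. For the probabilities (5), it is at most $\tau\{(n/N)\langle t^2\rangle\}^{1/2}$ by the Cauchy–Schwarz inequality, because the numbers $n\pi_i^{\rm optL}\in[0,1]$ have average $n/N$. In both cases it is $o_P(1)$.

Thus $V_{PG}-V_P=o_P(1)$. By Lemma A.1.3, both matrices and their inverses are $O_P(1)$, so $V^{-1/2}=V_G^{-1/2}+o_P(1)$. Theorem 2.1 now gives (2) and (4) for $\widehat\beta^1$. In particular, $J_1=M+o_P(1)$.

*Combining.* By (8),

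$$
\sqrt n(\widehat\beta^{\rm ada}-\widehat\beta^1)=\frac{n_0}{\sqrt n}\Big(J_1+\frac{n_0}nJ_0\Big)^{-1}J_0(\widehat\beta^0-\widehat\beta^1)=O_P\Big(\sqrt{\frac{n_0}n}\Big)=o_P(1).
$$

Consequently,

$$
\sqrt n\,V^{-1/2}(\widehat\beta^{\rm ada}-\widehat\beta_{\rm full})=\sqrt n\,V_G^{-1/2}(\widehat\beta^1-\widehat\beta_{\rm full})+o_P(1).
$$

By (4), this converges to $\mathbb N(0,I)$ given $\mathcal F_N$, and hence also given $\mathcal D_N$ and $\widehat\beta^0$. This proves (9). ∎
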